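# Single-Index Bandits with Turning Points: From $\sqrt T$ to $T^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Single-index bandits with fresh iid menus admit square-root regret for monotone links, whereas general Lipschitz links force regret of order $T^{2/3}$. We determine what happens between these cases. Let the link have at most $k$ monotone pieces, let each menu contain $K$ candidates, and let $D$ be the structural dimension of the low-rank index. Our policy, LevelHedge, attains regret $\widetilde O(\sqrt{K(k+D)T})$ under a known candidate law and finite-variance noise, with no Stein-signal condition. For product designs, $k\ge2$ and large horizons, this is optimal up to logarithms in all four parameters. Under a nonzero base signal, a polynomial-time variant attains $\widetilde O(\sqrt{kKDT})$. For fixed dimensions, the minimax regret is then $\widetilde\Theta(\min\{\sqrt{kKT},\,T^{2/3}\})$ for every admissible design, uniformly in $k\ge2$ and $K\ge3$. The method learns each superlevel set of the reward separately and combines the answers through Border's theorem on reduced-form auctions. It gives square-root regret for every bounded reward class whose superlevel sets have finite VC dimension. Independence within the menu is essential: with two dependent candidates, one turning point already forces $T^{2/3}$.

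## 1 Introduction

In a single-index bandit, the learner chooses one of $K$ fresh candidates and receives a noisy value of $f(\langle X,\Theta_*\rangle)$, with $f$ and $\Theta_*$ both unknown. Existing theory separates two cases. Monotone links allow $\widetilde O(\sqrt T)$ regret (Kang et al., 2026), and general Lipschitz links have optimal rate $T^{2/3}$ (Dey et al., 2026a). Liu, Kang and Lee (2026), cited below as LKL, establish both rates for low-rank matrices and tensors.

Each of the two known $T^{2/3}$ lower bounds lets something grow with the horizon. Dey et al. use menus of size about $T^{1/3}\log T$. LKL hold the menu size fixed, but their hard links change direction about $T^{1/3}$ times. Neither construction covers a fixed menu size and a link with a single peak or valley, as in LKL's experiments. Such a link is still a nonparametric object for the learner: ranking candidates on opposite sides of the peak requires an unknown monotone matching between the two branches. What does one turning point cost, and how many are needed before the rate becomes $T^{2/3}$?

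We show that the answer depends on the product $kK$, where $k$ counts monotone pieces. For fixed dimensions and a positive signal floor, the minimax regret is $\min\{\sqrt{kKT},T^{2/3}\}$ up to logarithms. The rate $T^{2/3}$ therefore occurs exactly when $kK$ reaches $T^{1/3}$, up to logarithms, and every fixed link with finitely many turning points has square-root regret. The upper bound rests on a decomposition of the optimal selection law into a mixture over superlevel sets. Estimates of these sets need not be nested for their mixture to be playable, so the learner pays for the complexity of one set and not for that of a ranking. The same argument gives the optimal dependence on rank and dimension without any signal condition.

### 1.1 Related Work

**Single-index bandits.** ZoomSIB-UCB (Dey et al., 2026a) and T-BSTOR (LKL) estimate the index and then learn over scalar bins. To our knowledge, their $T^{2/3}$ horizon rate is the best previous guarantee in this model even for unimodal Lipschitz links. We use LKL's model, structured estimator and pairing of rewards. Our first lower bound adapts the ramp-and-bump design of both papers.

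**Shape constraints.** Unimodal and multimodal bandits with a fixed arm set seek a single maximizer (Combes and Proutiere, 2014; Réveillard and Combes, 2025), whereas fresh menus require a ranking. With a shared context and arm-specific monotone rewards, rates remain nonparametric (Chatterjee and Sen, 2021). Dey et al. (2026b) show that the rate in that setting is $T^{2/3}$ already for one index.

**Contextual and sleeping bandits.** Exponential weights gives square-root regret for finite and VC policy classes (Auer et al., 2002; Beygelzimer et al., 2011). This covers monotone links, but unimodal links induce policy classes of infinite VC dimension. Regression reductions (Foster and Rakhlin, 2020) turn the squared estimation error $n^{-2/3}$ into regret $T^{2/3}$. Sleeping-bandit bounds scale with the square root of the number of bins (Schneider and Zimmert, 2023). Hanna et al. (2023) replace a policy by its expected action in linear bandits; we replace it by its selected law. Our update combines the variance bonus of Exp3.P and Exp4.P with the influence function of Catoni (2012).

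**Reduced forms and level sets.** Matthews (1984) and Border (1991) characterize the laws obtainable by selecting among iid draws; see Kleiner et al. (2021) for the majorization view. Lemma 3.2 is an instance of their theorem, and the proof we include follows the shadow construction of Beiglböck and Juillet (2016). Clémençon and Vayatis (2010) assemble offline rankings from estimated level sets. Our contribution is to combine these ideas under bandit feedback.

## 2 Preliminaries

### 2.1 Problem Setting

At each round $t\le T$, where $T\ge2$, the learner sees $K\ge2$ candidates $X_{t,1},\dots,X_{t,K}$. They are drawn iid from a known law $P$, independently of the past. It selects one candidate $X_t$ and observes $y_t=g(X_t)+\eta_t$. The noise is drawn afresh from a law depending only on $X_t$, with mean zero and variance at most $\sigma^2$. Regret is

$$R_T=\sum_{t=1}^T\Big[\max_{i\le K}g(X_{t,i})-g(X_t)\Big].$$

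We assume $\sup g-\inf g\le\Delta$ for a known $\Delta>0$, put $V=\Delta^2+2\sigma^2$, and write $P[a]=\int a\,dP$. Sections 3.1 and 3.2 use no further assumptions.

### 2.2 Low-Rank Structure and Turning Points

In the single-index model, candidates are $d_1\times d_2\times q$ arrays with $N$ entries, and $g(x)=f(\langle x,\Theta_*\rangle)$. The parameter lies in LKL's class $\mathcal C$: its entrywise $\ell_1$ norm is at most $B$, and after a known orthogonal transform along the third mode, slice $l$ has rank at most $\rho_l\le\min(d_1,d_2)$. Put

$$d=\max(d_1,d_2),\qquad r_U=\sum_l\rho_l\ge1,\qquad D=dr_U.$$

Matrices have $q=1$, and vectors have $q=d_2=1$. Throughout, $\|\cdot\|$ is the Frobenius norm.

Candidate entries are bounded by $A$ in absolute value. Let $\mathcal F_k$ contain the $L$-Lipschitz links on $[-AB,AB]$ whose domain splits into at most $k$ intervals, on each of which the link is nondecreasing or nonincreasing. Thus $\mathcal F_2$ contains all unimodal $L$-Lipschitz links. We extend links by constants outside their domain and take $\Delta=2LAB$.

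### 2.3 Score Function and Assumptions

The law $P$ is *admissible* if it satisfies LKL's Assumption 2.1. Besides the entry bound, this requires a density $p\in W^{1,1}(\mathbb R^N)$ whose score $S^p=-\nabla\log p$ satisfies $\mathbb E\langle S^p(X),v\rangle^2\le M$ for all unit $v$. All single-index results assume admissibility.

Let $\bar x$ and $\Sigma$ be the mean and covariance of $P$. Let $\kappa\ge1$ satisfy

$$\mathbb E e^{\langle X-\bar x,Z\rangle}\le e^{A^2\kappa^2\|Z\|^2/2}\quad\text{for all }Z.\tag{1}$$

One may take $\kappa=1$ for independent entries, and $\kappa=\sqrt N$ in general. The base signal is $\mu_*=\mathbb Ef'(\langle X,\Theta_*\rangle)$. The notations $\widetilde O$ and $\widetilde\Theta$ hold $A,B,L,M,\sigma$ and any signal floor $\gamma$ fixed, and hide logarithms in $K,T,N$.

We use the following results from LKL.

- **(S1)** (Appendices B.1, E.2, F.) For unit $v$, the projection $\langle X,v\rangle$ has density at most $\sqrt M/2$ and variance at least $1/M$. Weak integration by parts gives $\mathbb E\,\partial_v\zeta(X)=\mathbb E[\zeta(X)\langle S^p(X),v\rangle]$ for locally Lipschitz $\zeta$.
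- **(S2)** (Lemma H.1.) From $2n$ uniformly selected observations, a polynomial-time estimator satisfies $\|\widehat\Theta_n-\mu_*\Theta_*\|^2\le 8VMD\log(2q(d_1+d_2)/\delta)/n$ with probability at least $1-\delta$.
- **(S3)** (Appendix G.) There are $D$ orthonormal arrays, each of entrywise $\ell_1$ norm at most $\sqrt q$, whose span obeys the rank caps.
- **(S4)** (Theorems 3.5 and H.4.) If $K\ge3$ and $|\mu_*|\ge\gamma>0$, T-BSTOR has expected regret $\widetilde O((\kappa^2D)^{1/3}T^{2/3})$. Its explicit bound depends on $K$ only logarithmically.
- **(S5)** (Theorem 3.4.) Let $K\ge3$, $d\ge2$, $f(z)=Lz$, and let the noise be $\mathcal N(0,\sigma^2)$. The minimax regret over $\mathcal C$ is at least $c\sigma\sqrt{DT}/(KM\|\Sigma\|_{\rm op})$ once $T\ge\sigma^2qD^2/(L^2B^2M\|\Sigma\|_{\rm op}^2)$, with $c>0$ universal.

## 3 Methods

### 3.1 Selected Laws as Mixtures of Level Sets

A *fractional set of mass $u$* is a measurable function $a$ with values in $[0,1]$ and $P[a]=u$. Let $G(u)$ be the maximum of $P[ag]$ over such functions. It is attained by a convex combination of $\mathbf 1\{g>\ell\}$ and $\mathbf 1\{g\ge\ell\}$ for a suitable level $\ell$. The *deficiency* of $a$ is

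$$\operatorname{def}(a)=G(P[a])-P[ag]\ge0.$$

Set $m=KT$ and $u_j=j/m$. For $j\in[m]$, define

$$\phi_j=m\big[(1-u_{j-1})^K-(1-u_j)^K\big],\qquad c_j=\phi_j-\phi_{j+1},$$

where $\phi_{m+1}=0$. Strict convexity of $(1-u)^K$ and summation by parts give

$$c_j>0,\qquad \sum_jc_ju_j=1,\qquad \sum_jc_j=\phi_1\le K.\tag{2}$$

**Lemma 3.1 (Level-set decomposition).** $\ \mathbb E\max_{i\le K}g(X_{t,i})\le\sum_jc_jG(u_j)+\Delta/T$.

The lemma discretizes a simple fact: if the runner-up sits at upper quantile $u$, the winner is a draw from the top set of mass $u$. The next lemma allows arbitrary sets in place of these top sets.

**Lemma 3.2 (Implementation without nesting).** *Let $a_j$ be finitely valued fractional sets of mass $u_j$, and let $\alpha\in[0,1]$. There is a randomized selection rule whose selected candidate has law $h\,dP$, where $h=(1-\alpha)\sum_jc_ja_j+\alpha$.*

### 3.2 LevelHedge

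For each $j$, take a finite family $\mathcal A_j$ of finitely valued fractional sets of mass $u_j$. Give its members positive initial weights $w_j(a)$ with sum at most one. Let $\psi(x)=\operatorname{sign}(x)\log(1+|x|+x^2/2)$.

**Algorithm 1 (LevelHedge).** The inputs are the weighted families and a parameter $H_0>0$. Set $\eta=\sqrt{KH_0/(2VT)}$ and $\alpha=\eta^2V$. If $\alpha>1/2$, select uniformly throughout. Otherwise repeat the following steps, playing any unpaired final round uniformly.

1. Let $\bar a_j$ be the $w_j$-weighted average of $\mathcal A_j$. Put $\bar h=\sum_jc_j\bar a_j$ and $h=(1-\alpha)\bar h+\alpha$.
2. Play two rounds with the rule of Lemma 3.2, observing $(X,y)$ and $(X',y')$.
3. For every $j$ and $a\in\mathcal A_j$, update

$$w_j(a)\leftarrow w_j(a)\exp\left\{\psi\Big(\eta\,\frac{(y-y')\,a(X)}{h(X)}\Big)+\frac\alpha2P[a/h]\right\}.$$

**Theorem 3.3 (Level-set oracle inequality).** *Let $a_j\in\mathcal A_j$, $j\in[m]$, each have initial weight at least $e^{-H}$. For every $T'\le T$, Algorithm 1 satisfies*

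$$\mathbb ER_{T'}\le KT\max_j\operatorname{def}(a_j)+\Big(\frac{3H}{\sqrt{H_0}}+5\sqrt{H_0}\Big)\sqrt{VKT}+2\Delta.$$

**Proof idea.** We add the $m$ exponential-weights potentials with coefficients $c_j$. Their variance terms sum to $P[\bar h/h]\le2$, because $\bar h$ uses the same coefficients. Their prior costs sum to at most $KH$ by (2). The number of levels therefore disappears from the bound.

**Corollary 3.4 (VC superlevel sets).** *Suppose all sets $\{g>\ell\}$ and $\{g\ge\ell\}$ belong to a known class of VC dimension $\nu\ge1$. For every known $P$, suitable families give $\mathbb ER_T\le C\sqrt{VK\nu T\log(KT)}$, with $C$ universal.*

This corollary needs neither continuity of $g$ nor regularity of $P$.

### 3.3 Regret Analysis for Piecewise Monotone Links

For a unit array $v$, let $F_v$ be the CDF of $\langle X,v\rangle$. The cells $I_i(v)=\{x:F_v(\langle x,v\rangle)\in[u_{i-1},u_i)\}$ each have mass $1/m$. Given a finite set $\mathcal V$ of directions, let $\mathcal A_j$ consist of the indicators

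$$a_{v,S}=\sum_{i\in S}\mathbf 1_{I_i(v)},\qquad v\in\mathcal V,\quad S\subseteq[m],\quad |S|=j,$$

with initial weights

$$w_j(a_{v,S})=|\mathcal V|^{-1}(m+1)^{-2\operatorname{runs}(S)}.\tag{3}$$

Here $\operatorname{runs}(S)$ counts maximal blocks of consecutive integers, as in switching priors (Herbster and Warmuth, 1998). Exactly $\binom{m+1}{2r}$ sets have $r$ runs, so the weights sum to at most $\sum_{r\ge1}1/(2r)!<1$.

**Theorem 3.5 (Regret without a signal condition).** *For every integer $k_0\ge1$, there are choices of $\mathcal V$ and $H_0$ such that, for all $k\ge1$, $f\in\mathcal F_k$ and $\Theta_*\in\mathcal C$,*

$$\mathbb ER_T\le C\,\frac{k+k_0+D}{\sqrt{k_0+D}}\sqrt{VKT\log(KTN)},$$

*with $C$ universal. In particular, $k_0=k$ gives $\widetilde O(\sqrt{K(k+D)T})$.*

With $k_0=1$, a single policy has $O(\sqrt{T\log T})$ regret on every fixed Lipschitz link with finitely many turning points. This includes all six links in LKL's experiments, as well as links with zero base signal.

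The set $\mathcal V$ in Theorem 3.5 is exponentially large. Under T-BSTOR's signal condition, one fitted direction suffices.

**Algorithm 2 (Stein-LevelHedge).** Set $\Lambda=8VMD\log(2q(d_1+d_2)T^2)$ and $\tau=3\sqrt{k_0K\Lambda T}$.

1. Select uniformly. After $2n$ rounds, for $n=1,2,4,\dots$, compute $\widehat\Theta_n$ from (S2) with $\delta=T^{-2}$. Stop exploring when $n\|\widehat\Theta_n\|\ge\tau$.
2. On any remaining rounds, run Algorithm 1, tuned to horizon $T$, with weights (3), $\mathcal V=\{\widehat\Theta_n/\|\widehat\Theta_n\|\}$ and $H_0=4k_0\log(m+1)$.

**Theorem 3.6 (Polynomial-time regret).** *If $f\in\mathcal F_k$, $0\ne\Theta_*\in\mathcal C$ and $|\mu_*|\ge\gamma>0$, Algorithm 2 satisfies*

$$\mathbb ER_T=\widetilde O\Big(\kappa^2\,\frac{k+k_0}{\sqrt{k_0}}\sqrt{KDT}\Big).$$

*For $k_0=k$, this is $\widetilde O(\kappa^2\sqrt{kKDT})$. Given the base score and the CDF of the fitted projection, the algorithm uses polynomially many arithmetic operations and elementary function evaluations in $K,T,N$. It does not use $\gamma$.*

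**Proof idea.** A superlevel set has $O(k)$ boundary points along the index. An index error $e$ misclassifies only candidates near these points, and each such candidate costs $O(e)$. Stein's identity turns this into a deficiency of order $ke^2/\|\Theta_*\|$. The stopping rule balances this term against an exploration cost proportional to $\|\Theta_*\|$.

### 3.4 Lower Bounds

In this subsection the noise is $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Policies may be randomized and may know $P$ and $k$.

**Theorem 3.7 (Cost of turning points for every design).** *Fix an admissible $P$, a floor $0<\gamma<L$, and a disclosed parameter $\Theta_0\in\mathcal C$ with $r_0=\|\Theta_0\|>0$. For all $k\ge2$, $K\ge2$, $T$ and every policy, some $f\in\mathcal F_k$ with $\mu_*\ge\gamma$ gives*

$$\mathbb ER_T\ge c\min\big\{\sqrt{kKT},\ r_0^{1/3}T^{2/3},\ r_0T\big\}.$$

*The constant $c>0$ depends only on $L,\gamma,\sigma,M$.*

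**Theorem 3.8 (Cost of the index).** *Let $P$ be admissible with independent entries, let $d\ge2$, and let $3\le K\le2^D$. For $T\ge CqK^3D^2$ and every policy, some $f\in\mathcal F_2$ and $\Theta_*\in\mathcal C$ give $\mathbb ER_T\ge c\sqrt{KDT}$. The constants depend only on $A,B,L,M,\sigma$.*

**Corollary 3.9 (Minimax rates).** *Let $k\ge2$ and $K\ge3$.*

*(i) Fix $\mathcal C$, an admissible $P$ and $0<\gamma<L$. Uniformly in $k,K,T$, the minimax regret over $f\in\mathcal F_k$ and $\Theta_*\in\mathcal C$ with $|\mu_*|\ge\gamma$ is*

$$\widetilde\Theta\big(\min\{\sqrt{kKT},\ T^{2/3}\}\big).$$

*(ii) Suppose $P$ has independent entries, $d\ge2$ and $T\ge CqK^3(k^3+D^2)$. Uniformly in $k,K,T$ and the dimensions, the minimax regret over $\mathcal F_k\times\mathcal C$ is*

$$\widetilde\Theta\big(\sqrt{K(k+D)T}\big).$$

Finally, identical marginals cannot replace independence within the menu.

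**Theorem 3.10 (Dependent candidates).** *Let $P$ be admissible and symmetric about zero, and let each fresh menu be $(X,-X)$ with $X\sim P$. For any disclosed $0\ne\Theta_0\in\mathcal C$, the minimax regret over $\mathcal F_2$ is $\Omega(T^{2/3})$.*

Consequently, no reduction that applies to arbitrary joint menu laws can yield Theorem 3.5.

## 4 Conclusion

With iid menus, the transition from $\sqrt T$ to $T^{2/3}$ is governed by the number of monotone pieces times the menu size. The underlying reason extends beyond single-index models: regret is controlled by the complexity of one superlevel set.

**Limitations and future work.** The policies need a known candidate law, and their optimal dependence on $k$ needs a bound on $k$ of the right order. The additive rate in Theorem 3.5 uses an exponential-size net, while Theorem 3.6 pays the product $kD$. The optimal joint dependence on $k,K,D$ under a signal floor remains open. We have not optimized running time and report no experiments.

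## Roadmap

Appendix A proves the decomposition and implementation lemmas. Appendix B analyzes LevelHedge. Appendix C proves the single-index upper bounds, and Appendix D proves the lower bounds and the minimax rates.

## A Selected-Law Proofs

For $s\in[0,1)$, let $\phi(s)=\sum_jc_j\mathbf 1\{s<u_j\}$. On $[u_{j-1},u_j)$ it equals $\phi_j$, which is the average of $K(1-s)^{K-1}$ over that interval.

### A.1 Proof of Lemma 3.1

Let $g^\downarrow$ be the nonincreasing quantile function of $g(X)$. Then $G(u)=\int_0^ug^\downarrow$, and

$$\mathbb E\max_ig(X_{t,i})=\int_0^1g^\downarrow(s)K(1-s)^{K-1}ds,\qquad \sum_jc_jG(u_j)=\int_0^1g^\downarrow\phi.$$

The two densities give each grid interval the same mass, which is at most $K/m$. On that interval, the integrals therefore differ by at most $K/m$ times the oscillation of $g^\downarrow$. The oscillations sum to at most $\Delta$, and $K/m=1/T$. ∎

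### A.2 Proof of Lemma 3.2

Put $\Phi(u)=\int_0^u\phi=\sum_jc_j\min(u,u_j)$. Concavity and $\Phi(1)=1$ give $\Phi(u)\ge u$. Since $P[a_j\mathbf 1_E]\le\min(P(E),u_j)$, we obtain $P[h\mathbf 1_E]\le\Phi(P(E))$ for every event $E$. Also $P[h]=1$.

Up to a null set, partition the candidate space into sets $E_1,\dots,E_n$ of masses $p_i>0$ on which $h$ is constant. With $x_i=P[h\mathbf 1_{E_i}]$ and $p(I)=\sum_{i\in I}p_i$,

$$\sum_{i\in I}x_i\le\int_0^{p(I)}\phi\quad\text{for all }I\subseteq[n],\text{ with equality for }I=[n].\tag{4}$$

**Partitioning the interval.** We claim that whenever a nonincreasing step function $\phi$ on $[0,p([n]))$ satisfies (4), its domain splits into finite unions of intervals $J_i$ with $|J_i|=p_i$ and $\int_{J_i}\phi=x_i$.

The case $n=1$ is immediate. For $n>1$, slide a window $[z,z+p_1)$ across the domain. Its integral is at least $x_1$ at the left end, by (4) for $\{1\}$. It is at most $x_1$ at the right end, by (4) for the complement of $\{1\}$. Choose $z$ where it equals $x_1$, and call this window $J_1$.

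Remove the window and close the gap, obtaining a nonincreasing step function $\phi'$. Let $1\notin I$. If $p(I)\le z$, the constraint for $I$ is unchanged. Otherwise

$$\int_0^{p(I)}\phi'=\int_0^{p(I)+p_1}\phi-x_1\ge\sum_{i\in I}x_i.$$

The total integral of $\phi'$ is $\sum_{i>1}x_i$, so induction proves the claim.

**The selection rule.** Give each candidate in $E_i$ an independent ticket, uniform on $J_i$. The $K$ tickets are then iid uniform on $[0,1)$. Select a candidate whose ticket lies in the leftmost occupied grid interval, breaking ties uniformly. The winning ticket has density $\phi$, so it lies in $J_i$ with probability $x_i$. Given all tickets, a candidate with a ticket in $J_i$ has law $P(\cdot\mid E_i)$. The selected law is therefore $h\,dP$. ∎

## B LevelHedge Proofs

### B.1 Proof of Theorem 3.3

If $\alpha>1/2$, then $KH_0>T$ and the claimed bound exceeds $\Delta T$. Assume $\alpha\le1/2$, so that $\eta\Delta\le1$. We use the standard inequalities

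$$x-x^2/2\le\psi(x)\le\log(1+x+x^2/2).\tag{5}$$

**Paired moments.** Consider pair $s\le n=\lfloor T'/2\rfloor$. Let $\mathbb E_s$ condition on the preceding history, and write

$$g_s=P[hg],\qquad \xi(a)=\frac{(y-y')a(X)}{h(X)},\qquad b(a)=P[a/h].$$

The two observations are conditionally independent, and each has action law $h\,dP$. Moreover $\mathbb E_s[(y-y')^2\mid X,X']\le V$ and $a^2\le a$. Hence

$$\mathbb E_s\xi(a)=P[a(g-g_s)],\qquad \mathbb E_s\xi(a)^2\le Vb(a).\tag{6}$$

**Upper bound on the potential.** Put $e=\eta\mathbb E_s\xi(a)$ and $z=\alpha b(a)/2$. Then $|e|\le1$, and $z\le1/2$ because $h\ge\alpha$. By (5) and (6), the update multiplier of $a$ has conditional mean at most

$$(1+e+z)\exp(z)\le(1+e+z)(1+2z)\le1+e+6z.$$

Let $W_{s,j}$ be the total weight of $\mathcal A_j$ before pair $s$. Since $\log x\le x-1$, and since $\xi$ and $b$ are linear in $a$,

$$\mathbb E_s\log\frac{W_{s+1,j}}{W_{s,j}}\le\eta P[\bar a_j(g-g_s)]+3\alpha b(\bar a_j).$$

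We have $P[\bar h(g-g_s)]=\alpha(P[\bar hg]-P[g])\le\alpha\Delta$ and $\bar h/h\le2$. Multiplying by $c_j$ and summing gives

$$\sum_jc_j\,\mathbb E_s\log\frac{W_{s+1,j}}{W_{s,j}}\le\eta\alpha\Delta+6\alpha\le7\alpha.$$

Since $W_{1,j}\le1$, it follows that $\sum_jc_j\mathbb E\log W_{n+1,j}\le7\alpha n$.

**Lower bound on the potential.** By (5), (6) and $\alpha=\eta^2V$,

$$\mathbb E_s\big[\psi(\eta\xi(a))+\alpha b(a)/2\big]\ge\eta P[a(g-g_s)].$$

The total weight is at least the weight of $a_j$, so

$$\mathbb E\log W_{n+1,j}\ge-H+\eta\sum_{s\le n}\big(P[a_jg]-u_j\mathbb Eg_s\big).$$

**Conclusion.** Combining the two bounds with (2) yields

$$2\sum_{s\le n}\Big(\sum_jc_jP[a_jg]-\mathbb Eg_s\Big)\le\frac{2KH}\eta+7\eta VT\le\Big(\frac{3H}{\sqrt{H_0}}+5\sqrt{H_0}\Big)\sqrt{VKT}.$$

Each round of pair $s$ has expected reward $\mathbb Eg_s$. By Lemma 3.1 and (2), the best candidate has expected reward at most $\sum_jc_jP[a_jg]+K\max_j\operatorname{def}(a_j)+\Delta/T$. An unpaired round costs at most $\Delta$. ∎

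### B.2 Proof of Corollary 3.4

Let $\mathcal T_j$ contain the mass-$u_j$ convex combinations of two indicators from the VC class. It includes a maximizer for $G(u_j)$. Let $\mathcal A_j$ be a maximal subset of $\mathcal T_j$ with pairwise $L^1(P)$ distances exceeding $\epsilon=1/(KT)$, and use uniform weights.

By Haussler (1995), the VC class has $L^1(P)$ covers of radius $\delta\in(0,1)$ and size at most $e(\nu+1)(2e/\delta)^\nu$. Cover both indicators and the mixing coefficient to accuracy $\epsilon/4$. This covers $\mathcal T_j$ to radius $\epsilon/2$, so $\log|\mathcal A_j|\le C\nu\log(KT)$.

Some member of $\mathcal A_j$ lies within $\epsilon$ of the maximizer. It has the same mass, so its deficiency is at most $\Delta\epsilon$. Apply Theorem 3.3 with $H=H_0=C\nu\log(KT)$. ∎

## C Regret Proofs

### C.1 Approximating Level Sets

**Lemma C.1 (Approximation along a direction).** *Let $f\in\mathcal F_k$ and $Z=\langle X,\Theta_*\rangle$. For a unit array $v$ and scalars $\beta\ne0$ and $\beta_0$, put $\widetilde Z=\beta\langle X,v\rangle+\beta_0$ and $W=\widetilde Z-Z$. For every $j$, some $S$ with $|S|=j$ and at most $k+1$ runs satisfies*

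$$\operatorname{def}(a_{v,S})\le L\min\Big\{\mathbb E|W|,\ 2k\sup_z\mathbb E\big[|W|\mathbf 1\{|\widetilde Z-z|\le|W|\}\big]\Big\}+\frac{2(k+1)\Delta}m.$$

**Proof.** Since $\widetilde Z$ has no atoms, there are $\ell$ and $z_0\in[-\infty,\infty]$ such that

$$J=\{z:f(z)>\ell\}\cup\{z>z_0:f(z)=\ell\}$$

satisfies $\Pr(\widetilde Z\in J)=u_j$. Cut the line at $z_0$ and at the breakpoints of $f$. On each resulting piece, $J$ is a strict or weak superlevel set of a monotone function. Hence $J$ is a union of at most $k+1$ intervals.

For any fractional set $a$ of mass $u_j$,

$$\mathbb E\big[f(Z)\big(a(X)-\mathbf 1_J(\widetilde Z)\big)\big]=\mathbb E\big[(f(Z)-\ell)\big(a(X)-\mathbf 1_J(\widetilde Z)\big)\big].$$

The last integrand is positive only if $f(Z)>\ell\ge f(\widetilde Z)$ or $f(Z)<\ell\le f(\widetilde Z)$. In either case it is at most $L|W|$, and the closed segment between $Z$ and $\widetilde Z$ contains a boundary point of $\{f=\ell\}$. That set is a union of at most $k$ intervals, so it has at most $2k$ boundary points. The first term of the lemma therefore bounds the deficiency of $\mathbf 1_J(\widetilde Z)$.

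It remains to round. In the uniform coordinate $F_v(\langle X,v\rangle)$, the event $\{\widetilde Z\in J\}$ is, up to a null set, a union of at most $k+1$ intervals of total length $j/m$. The grid intervals meeting it in positive length form at most $k+1$ runs, and their number lies between $j$ and $j+2(k+1)$. Delete the rightmost ones until $j$ remain. This creates no new run and loses mass at most $2(k+1)/m$ from the original event. The two events have equal mass, so the deficiency increases by at most $2(k+1)\Delta/m$. ∎

**Lemma C.2 (Quadratic index error).** *Let $r=\|\Theta_*\|>0$, $\beta=\langle\Theta_*,v\rangle$ and $e=\|\beta v-\Theta_*\|\le r/2$. Choose $\beta_0$ so that $W=\langle X-\bar x,\beta v-\Theta_*\rangle$. Then, for every $z$,*

$$\mathbb E\big[|W|\mathbf 1\{|\widetilde Z-z|\le|W|\}\big]\le8\sqrt MA^2\kappa^2\,e^2/r.$$

**Proof.** The error $\beta v-\Theta_*$ is orthogonal to $v$, so $\partial_vW=0$. Also $\partial_v\widetilde Z=\beta$ and $|\beta|\ge r/2$. Consider the locally Lipschitz function

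$$\zeta=|W|\operatorname{clip}_{[-|W|,|W|]}(\widetilde Z-z).$$

It satisfies $|\zeta|\le W^2$ and $\partial_v\zeta=\beta|W|\mathbf 1\{|\widetilde Z-z|\le|W|\}$ almost everywhere. By (S1) and Cauchy–Schwarz, the required expectation is at most $\sqrt{M\,\mathbb EW^4}/|\beta|$. Integrating the tail bound implied by (1) gives $\mathbb EW^4\le16(A\kappa e)^4$. ∎

### C.2 Proof of Theorem 3.5

Since $\|\Theta_*\|\le B$, transformed slice $l$ can be written as $B\sum_{i\le\rho_l}x_iy_i^\top$, with all factors in Euclidean unit balls. Replace each factor by its nearest point in a $\delta$-net of the corresponding ball, where $\delta=1/(KTN^2)$, and invert the transform. The resulting array $\widetilde\Theta$ belongs to a fixed set of size at most $(3/\delta)^{2D}$. It satisfies $\|\widetilde\Theta-\Theta_*\|\le2r_UB\delta$, so

$$L|\langle X,\widetilde\Theta-\Theta_*\rangle|\le\Delta\sqrt N\,r_U\delta\le\frac\Delta{KT}.$$

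Let $\mathcal V$ contain the normalizations of the nonzero arrays in this fixed set. Put $\ell_0=\log(3KTN^2)$ and $H_0=4(k_0+D)\ell_0$.

If $\widetilde\Theta=0$, all reward gaps are at most $\Delta/T$, and the theorem holds. Otherwise, Lemma C.1 with $\widetilde Z=\langle X,\widetilde\Theta\rangle$ gives comparators of deficiency at most $(2k+3)\Delta/(KT)$. By (3), their weights are at least $e^{-H}$ with $H=4(k+D)\ell_0$.

Theorem 3.3 now gives the claimed bound plus $(2k+5)\Delta$. Note that $(k+k_0+D)/\sqrt{k_0+D}\ge2\sqrt k$. The extra term is therefore absorbed when $k\le T$. When $k>T$, the claim follows from $R_T\le\Delta T$. ∎

### C.3 Proof of Theorem 3.6

Put $r=\|\Theta_*\|$ and $s=|\mu_*|r$. Couple the exploration phase with a run that selects uniformly throughout. By (S2) and a union bound, with probability at least $1-1/T$ every computed fit satisfies

$$n\|\widehat\Theta_n-\mu_*\Theta_*\|\le\sqrt{\Lambda n}\le\tau/3.\tag{7}$$

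**Exploration cost.** Under (7), a checkpoint that does not stop exploration has $ns\le4\tau/3$. Exploration then lasts at most $2+16\tau/(3s)$ rounds. Including the failure event, its expected length is at most $3+16\tau/(3s)$.

By (1), each exploration round has conditional expected regret at most

$$2L\,\mathbb E\max_i|\langle X_{t,i}-\bar x,\Theta_*\rangle|\le2LA\kappa r\sqrt{2\log(2K)},$$

and also at most $\Delta$. Whether a round explores is determined before its menu is drawn. The total exploration cost is therefore at most

$$3\Delta+11(L/\gamma)A\kappa\tau\sqrt{2\log(2K)}.$$

**Remaining rounds.** Suppose exploration stops at checkpoint $n$ and (7) holds. Then $ns\ge2\tau/3$. The distance $e$ from $\Theta_*$ to the fitted line is at most $\sqrt{\Lambda/n}/|\mu_*|$. Hence

$$e\le\frac\tau{3n|\mu_*|}\le\frac r2,\qquad \frac{e^2}r\le\frac\Lambda{|\mu_*|ns}\le\frac{3\Lambda}{2\gamma\tau}.$$

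Lemmas C.1 and C.2 give comparators with

$$KT\max_j\operatorname{def}(a_j)\le8\,\frac L\gamma\sqrt MA^2\kappa^2\,k\sqrt{\frac{K\Lambda T}{k_0}}+2(k+1)\Delta.$$

Apply Theorem 3.3 conditionally on the exploration history, with $H=4k\log(m+1)$. Failure of (7) adds at most $\Delta$ in expectation. Adding the exploration cost and absorbing the $O(k\Delta)$ term as in C.2 proves the regret bound.

**Arithmetic cost.** The function $h$ takes a constant value $h_i$ on cell $I_i$. Since $\psi(0)=0$, the weight of $S$ always has the form $(m+1)^{-2\operatorname{runs}(S)}\prod_{i\in S}z_i$. Each pair multiplies $z_i$ by

$$\exp\Big\{\mathbf 1\{X\in I_i\}\,\psi\big(\eta(y-y')/h_i\big)+\frac\alpha{2mh_i}\Big\}.$$

These are path weights in a layered graph with $O(m^2)$ edges. A state records the current cell, the number of included cells, and whether the current cell is included. A forward pass computes all normalizers $W_{s,j}$. A backward pass with terminal values $c_j/W_{s,j}$ then gives $\bar h$ on every cell. Finally, A.2 requires $m$ window searches, each for a piecewise linear function with $O(m)$ pieces. ∎

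## D Lower-Bound Proofs

The *core* of an interval is its middle half. Its *trapezoid* equals one on the core, vanishes outside the interval, and is linear on the two remaining quarters. For a disclosed $\Theta_0$, let $F$ be the CDF of $\langle X,\Theta_0\rangle$. By (S1), $F$ is Lipschitz with constant $p_+=\sqrt M/(2\|\Theta_0\|)$. Histories include all past menus and the policy's random seed.

### D.1 Proof of Theorem 3.7

**Prior.** Put $\theta=(1-\gamma/L)/2$, and choose $z_0$ with $F(z_0)=1-\theta$. Take integers $1\le n\le k/2$ and $2\le J\le K$ such that $n=1$ or $J=K$. Split $[1-\theta,1]$ into $nJ$ equal cells, indexed by $(i,j)\in[n]\times[J]$, with trapezoids $\chi_{ij}$. We say that a candidate $x$ lies in a cell if $F(\langle x,\Theta_0\rangle)$ does.

Draw $\omega_1,\dots,\omega_n$ independently. Each equals zero with probability $1/2$ and equals each $j\in[J]$ with probability $\pi=1/(2J)$. Cell $(i,j)$ is *active* if $\omega_i=j$. Set

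$$f_\omega(z)=L\min(z-z_0,0)+\epsilon\sum_{i:\,\omega_i\ne0}\chi_{i\omega_i}(F(z)),\qquad
\epsilon=\min\Big\{\frac{\theta^2\sigma}{192}\sqrt{\frac{nJ}T},\ \frac{L\theta}{4nJp_+}\Big\}.$$

The bumps vanish on the ramp, and the second term in the minimum makes $f_\omega$ an $L$-Lipschitz function. It has at most $2n\le k$ monotone pieces. Its base signal is at least $L(1-\theta)-L\theta=\gamma$.

Let $g_\omega$ be the reward function and $\bar g$ its prior mean. Let $\hat g_t$ be its posterior mean given the history $\mathcal H_{t-1}$. The current menu is independent of $(\omega,\mathcal H_{t-1})$. With maxima taken over that menu, the Bayes regret in round $t$ is at least

$$\big(\mathbb E\max g_\omega-\mathbb E\max\bar g\big)-\big(\mathbb E\max\hat g_t-\mathbb E\max\bar g\big).\tag{8}$$

**Value of knowing the link.** Let $Y$ be the number of distinct cores hit by the first $J$ candidates, and put $Y'=(Y-1)_+$. The cores have total mass $\theta/2$. The first candidate hits a core with probability $\theta/2$. Given its predecessors, candidate $b+1$ hits a new core with probability at least $(\theta/2)(1-b/J)$. Hence

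$$\mathbb EY'\ge\frac{\theta^2}4\sum_{b=1}^{J-1}\Big(1-\frac bJ\Big)\ge\frac{\theta^2J}{16}.$$

Fix the menu and a candidate $x$ maximizing $\bar g$. Choose $Y'$ hit cores whose cells do not contain $x$. If one of these cells is active and $x$ lies in no active cell, then $\max g_\omega-g_\omega(x)\ge\epsilon$.

Two distinct cells are both active with probability at most $\pi^2$. Since $\pi\le1/4$ and $Y'\pi\le1/2$, Bonferroni's inequality bounds the probability of this event below by

$$Y'\pi(1-\pi)-(Y'\pi)^2/2\ge Y'\pi/2.$$

The first term of (8) is therefore at least $\epsilon\theta^2/64$.

**Value of the observations.** Let $\mathbb P_{ij}$ be the law of the full history given $\omega_i=j$, and let $\overline{\mathbb P}$ be its unconditional law. Let $N_{ij}$ count selections in cell $(i,j)$. Convexity of relative entropy over the other coordinates of $\omega$, followed by the Gaussian chain rule, gives

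$$\operatorname{KL}(\mathbb P_{i0}\|\mathbb P_{ij})\le\frac{\epsilon^2}{2\sigma^2}\mathbb E[N_{ij}\mid\omega_i=0]\le\frac{\epsilon^2}{\sigma^2}\mathbb EN_{ij}.$$

Put $t_{ij}=\operatorname{TV}(\mathbb P_{i0},\mathbb P_{ij})$. Since $\sum N_{ij}\le T$, Pinsker's and Jensen's inequalities bound the average $\bar t$ of the $t_{ij}$ by $(\epsilon/\sigma)\sqrt{T/(nJ)}\le\theta^2/192$. Bayes' rule and the triangle inequality give

$$\mathbb E\big|\Pr(\omega_i=j\mid\mathcal H_{t-1})-\pi\big|\le2\pi\operatorname{TV}(\mathbb P_{ij},\overline{\mathbb P})\le\frac1J\Big(t_{ij}+\frac1{2J}\sum_{j'}t_{ij'}\Big).$$

The difference $\max\hat g_t-\max\bar g$ is at most $\epsilon$ times the sum of these posterior deviations over the cells hit by the menu. Because $n=1$ or $J=K$, each cell is hit with probability at most $1/n$. The second term of (8) is thus at most $\tfrac32\epsilon\bar t\le\epsilon\theta^2/128$.

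**Choosing the number of cells.** Summing (8) over rounds bounds the Bayes regret below by

$$\frac{\theta^2\epsilon T}{128}\ge c\min\Big\{\sqrt{nJT},\ \frac{r_0T}{nJ}\Big\}.$$

The permitted products $nJ$ are $2,3,\dots,K,2K,\dots,\lfloor k/2\rfloor K$. One of them lies in $[x/2,x]$, where

$$x=\min\big\{\lfloor k/2\rfloor K,\ \max\{2,(r_0^2T)^{1/3}\}\big\}.$$

Substituting this product proves the theorem. ∎

### D.2 Proof of Theorem 3.8

Rudelson and Vershynin (2015, Theorem 1.1) prove that if independent coordinates have densities at most $b_0$, then each $n$-dimensional orthogonal projection has density at most $(Cb_0)^n$. By (S1), our projections have density at most $b^n$, where $b=C_0\sqrt M$ and $C_0\ge1$ is universal. Independence and (S1) also give $1/M\le\|\Sigma\|_{\rm op}\le A^2$.

Put $w=4A/K$ and $\lambda=25e^8bw$. If $\lambda>1/8$, then $K<800e^8bA$, and (S5) proves the theorem. Assume $\lambda\le1/8$. Since $bA\ge1$ and $K\le2^D$, we have $D\ge21$.

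**Prior.** Let $\Pi$ be the uniform law on the unit sphere of the subspace in (S3). For $v$ in this sphere, Chebyshev's inequality shows that $\langle X,v\rangle$ lies within $2A$ of its mean with probability at least $3/4$. Split that range into $K$ intervals of length $w$, and let $J_v$ be the first with mass at least $3/(4K)$. With $R=B/\sqrt{qD}$, define

$$\Theta_v=Rv\in\mathcal C,\qquad f_v(z)=\epsilon\Big(1-\frac{\operatorname{dist}(z/R,J_v)}w\Big)_+,\qquad \epsilon=\sigma\sqrt{\frac D{4\lambda T}}.$$

The horizon condition ensures $\epsilon\le\min\{\sigma,LRw\}$, so $f_v\in\mathcal F_2$. The reward $g_v$ vanishes outside a slab $B_v$ of width $3w$ with normal $v$. The best candidate has expected reward at least $\epsilon(1-e^{-3/4})\ge\epsilon/2$.

**Few slabs can be favored at once.** We claim that every probability measure $Q\le KP$ satisfies

$$\Pi\{v:Q(B_v)>\lambda\}\le e^{-D}.\tag{9}$$

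Suppose instead that this set $\mathcal G$ has measure greater than $e^{-D}$. Draw $v_1,\dots,v_n$ iid from $\Pi(\cdot\mid\mathcal G)$, where $n=\lceil D/2\rceil$. Let $\delta_i$ be the distance from $v_i$ to the span of its predecessors.

Put $s=2\lfloor D/8\rfloor\in[D/8,D/4]$. Under $\Pi$, let $\delta$ be the distance to a fixed subspace of codimension $n'\ge D/2$. Represent the direction as a normalized standard Gaussian vector, and let $\chi_l$ denote a chi variable with $l$ degrees of freedom. Independence of radius and direction gives

$$\mathbb E_\Pi\,\delta^{-s}=\frac{\mathbb E\chi_{n'}^{-s}}{\mathbb E\chi_D^{-s}}\le\frac{D^{s/2}}{(n'-2)(n'-4)\cdots(n'-s)}\le2^s.$$

Conditioning on $\mathcal G$ and applying Jensen's inequality yields

$$\mathbb E[\delta_i^{-1}\mid v_1,\dots,v_{i-1}]\le(e^D2^s)^{1/s}\le2e^8.$$

Within the span of the $v_i$, the intersection of their slabs has volume $(3w)^n/\prod_i\delta_i$. Put $\vartheta(x)=\Pr(x\in B_{v_1})$. Then

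$$\lambda^n\le Q[\vartheta]^n\le KP[\vartheta^n]=K\,\mathbb E\,P\Big(\bigcap_iB_{v_i}\Big)\le K(6e^8bw)^n.$$

Since $K^{1/n}\le4$, this gives $\lambda\le24e^8bw$, a contradiction. This proves (9).

**Stopped change of measure.** Let $Q_t$ be the conditional law of the selected candidate given $\mathcal H_{t-1}$. It is determined by the policy and satisfies $Q_t\le KP$. Define

$$\Gamma_t(v)=\sum_{t'\le t}Q_{t'}(B_v),\qquad E_v=\{\Gamma_T(v)>\lambda T\}.$$

Let $\mathbb P_0$ be the history law when all mean rewards are zero. Applying (9) to $T^{-1}\sum_tQ_t$ and using Fubini's theorem gives $\int\mathbb P_0(E_v)\,d\Pi\le e^{-D}$.

Let $\mathcal L_t$ be the likelihood ratio of environment $v$ to $\mathbb P_0$ through round $t$. Since $\epsilon\le\sigma$,

$$\mathbb E_0\big[(\mathcal L_t/\mathcal L_{t-1})^2\mid\mathcal H_{t-1}\big]=Q_t\big[e^{g_v^2/\sigma^2}\big]\le1+\frac{2\epsilon^2}{\sigma^2}Q_t(B_v).$$

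Thus $\mathcal L_t^2\exp(-2\epsilon^2\Gamma_t(v)/\sigma^2)$ is a supermartingale under $\mathbb P_0$.

Let $t_*$ be the largest $t\le T$ with $\Gamma_t(v)\le\lambda T$. The process $\Gamma_t(v)$ is predictable and nondecreasing, so $t_*$ is a stopping time, and $E_v=\{t_*<T\}$. Optional stopping gives $\mathbb E_0\mathcal L_{t_*}^2\le e^{2\epsilon^2\lambda T/\sigma^2}=e^{D/2}$. By Cauchy–Schwarz,

$$\int\mathbb P_v(E_v)\,d\Pi\le e^{D/4}\int\mathbb P_0(E_v)^{1/2}\,d\Pi\le e^{-D/4}\le\frac18.$$

The policy's expected total reward in environment $v$ is at most $\epsilon\,\mathbb E_v\Gamma_T(v)\le\epsilon T(\lambda+\mathbb P_v(E_v))$. Its Bayes regret is therefore at least $\epsilon T/4\ge c\sqrt{KDT}$. ∎

### D.3 Proof of Corollary 3.9

For (i), use Theorem 3.6 with $k_0=k$ when $kK\le T^{1/3}$, and use (S4) otherwise. Theorem 3.7, with any fixed nonzero $\Theta_0$, supplies the lower bound.

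For (ii), the upper bound is Theorem 3.5. By (S3), the class contains a parameter with $r_0=B/\sqrt q$. Since $T\ge q(kK)^3$, Theorem 3.7 with $\gamma=L/2$ gives $c\sqrt{kKT}$. If $K\le2^D$, Theorem 3.8 also gives $c\sqrt{KDT}$. If $K>2^D$, then $D<\log_2K$, and the first lower bound already matches up to logarithms. ∎

### D.4 Proof of Theorem 3.10

Put $\lambda=L/(2p_+)$, $n=\lceil(\lambda^2T/\sigma^2)^{1/3}\rceil$ and $\epsilon=\lambda/(8n)$. Split $[1/2,1]$ into $n$ equal cells, with trapezoids $\chi_i$. For independent fair signs $\omega_i$, define

$$f_\omega(z)=-\lambda\,|F(z)-1/2|+\epsilon\sum_i\omega_i\chi_i(F(z)).$$

In the coordinate $F(z)$, the perturbation has slope at most $8n\epsilon=\lambda$. Hence $f_\omega$ is $L$-Lipschitz, nondecreasing for $z\le0$ and nonincreasing for $z\ge0$.

Symmetry gives $F(-z)=1-F(z)$, so the first term is the same for both candidates. The candidate with positive index lies in cell $i$ with probability $1/n$, and in its core with probability $1/(2n)$. On that core, the reward gap is $\epsilon$ and the better candidate is determined by $\omega_i$.

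Two history laws that differ only in $\omega_i$ have relative entropy at most $2\epsilon^2T/(\sigma^2n)\le1/32$. Their total variation is therefore at most $1/8$. The current menu is independent of the past. Given any menu that hits core $i$, the policy thus errs with prior-averaged probability at least $7/16$. Summing over cores and rounds gives Bayes regret at least $7\epsilon T/32=\Omega(T^{2/3})$. ∎
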